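# THE LARGEST DISCREPANCY OF A GRAPH CLASSIFIER ON RANDOM REGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The discrepancy of a graph classifier is the Wasserstein distance between its two classes in the edit metric. It controls whether a smooth graph neural network (GNN) with noisy inputs can approximate the classifier. We determine how large it can be on uniformly random regular graphs with $n$ nodes and fixed degree at least three. Among classifiers whose classes have probability bounded away from zero, the largest discrepancy has order $\sqrt{n/(\log n\log\log n)}$. This follows from matching bounds of independent interest: the largest variance of an isomorphism-invariant, edit-1-Lipschitz parameter of such a graph has order exactly $n/(\log n\log\log n)$. On this distribution we obtain an uncertainty principle for smooth GNNs that covers all of these classifiers at once and tolerates a small constant error probability. An example with precomputed node attributes shows that the principle is optimal up to a constant factor.

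## 1 INTRODUCTION

Message passing GNNs with constant node attributes give the same output on all regular graphs of a given size and degree (Xu et al., 2019). The usual remedies are random attributes and structural attributes computed from the graph. Random regular graphs are therefore a natural test of what these remedies achieve.

The paper *On the effect of input perturbations for graph neural networks* (Anonymous; [IP] below) shows that smoothness limits both remedies. Under its smoothness conditions, a GNN with error probability $O(1/n)$ for a classifier $f$ must satisfy

$$\big(\mathrm{disc}(f)+O(1)\big)\big(\mathrm{sep}(\mu)+O(1)\big)\gtrsim \frac{L_{\min}}{L_{\max}}\,\sigma\sqrt n. \tag{1}$$

Here $\mathrm{disc}(f)$ is the discrepancy in edit distance and $\sigma$ is the noise level. The separability $\mathrm{sep}(\mu)$ measures how much the noiseless attributes react to one edge, and $L_{\min},L_{\max}$ are bounds on gradients.

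In [IP], this inequality is applied to specific classifiers on specially built families of graphs. How far does the obstruction reach on a natural distribution? To answer this, one must find the largest discrepancy that any classifier can have. On random regular graphs, martingale concentration gives $O(\sqrt n)$ for balanced classifiers. This is exactly the order of the threshold in (1), so it does not decide whether any classifier escapes.

We show that the correct scale, for every fixed degree at least three, is

$$s_n:=\sqrt{\frac{n}{\log n\,\log\log n}}.$$

Our contributions, all for this distribution, are as follows.

- Every 1-Lipschitz graph parameter has standard deviation $O(s_n)$. We construct one, from cycles of logarithmic length, that attains this order.
- The largest discrepancy of a balanced classifier is $\Theta(s_n)$.
- A smooth GNN cannot approximate any balanced classifier with small constant error unless its sensitivity to one edge is at least of order $1/s_n$ times its output noise. This threshold is attained.

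## 2 RELATED WORKS

**Random attributes in GNNs.** Random attributes increase expressive power (Sato et al., 2021) and give universality at a fixed graph size (Abboud et al., 2021). Gonon et al. (2026) give approximation rates. Nerem et al. (2026) use constructed graph pairs to show that uniformly Lipschitz networks are not universal across sizes. The notions of discrepancy and separability come from [IP], as does the use of fourth moments to turn output noise into classification error.

**Fluctuations of random regular graphs.** To our knowledge, the best published variance bound that covers all Lipschitz parameters is $O(n)$ (Wormald, 1999, Theorem 2.19). Recent work on max-cut uses concentration at this scale (Harangi, 2025; Aronow & Lopatto, 2026). Individual parameters can be far more concentrated: the independence number has tight fluctuations at large degree (Ding et al., 2016). Our result determines the order of the spread constant (Alon et al., 1998) of regular graphs taken up to isomorphism.

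**Other related works.** Gaining a factor $\log n$ by showing that low spectral levels carry little weight is a familiar strategy (Talagrand, 1994; Benjamini et al., 2003; Chatterjee, 2014). Bourgain & Kalai (1997) used graph symmetry for this purpose. Our Appendix B.2 follows that strategy. The further factor $\log\log n$ and the matching example need different arguments.

We also use harmonic analysis on matchings (Diaconis & Holmes, 2002; Filmus & Lindzey, 2022). Resampling the boundary of a tree is in the spirit of Bauerschmidt et al. (2019). Our truncated cycle count resembles the Lipschitz extensions of Kasiviswanathan et al. (2013). Poisson laws for shorter cycles are due to Bollobás (1980) and McKay et al. (2004).

## 3 BACKGROUND, MOTIVATION, AND PROBLEM FORMULATION

### 3.1 Random Regular Graphs and Graph Parameters

Fix $\Delta\ge3$. Let $G$ be uniform among simple $\Delta$-regular graphs on $[n]$, where $\Delta n$ is even and $n$ is sufficiently large. The positive constants $c,C$ depend only on $\Delta$ and may change from line to line. Logarithms are natural.

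The edit distance $\mathrm{dist}(G,G')$ is the least number of edge insertions and deletions that make $G$ isomorphic to $G'$. A *graph parameter* is a real function $\varphi$ that is invariant under isomorphism. It is *$\Lambda$-Lipschitz* if $|\varphi(G)-\varphi(G')|\le\Lambda\,\mathrm{dist}(G,G')$.

### 3.2 Graph Classifiers and Discrepancy

A *classifier* is a graph parameter with values in $\{\pm1\}$.

**Definition 1** ([IP]). *The discrepancy $\mathrm{disc}(f)$ is the Wasserstein distance $W_1$, with respect to $\mathrm{dist}$, between the laws of $G$ given $f(G)=1$ and given $f(G)=-1$.*

By Kantorovich duality (Villani, 2003),

$$\mathrm{disc}(f)=\max_{\varphi\ 1\text{-Lipschitz}}\ \big\{\mathbb E[\varphi\mid f=1]-\mathbb E[\varphi\mid f=-1]\big\}. \tag{2}$$

### 3.3 Smooth GNNs with Perturbed Attributes

Node $v$ receives the attribute $\mathbf x_v=\mu_v(G)+\mathbf n_v\in\mathbb R^d$. The map $\mu$ is permutation equivariant, and the $\mathbf n_v$ are independent $\mathcal N(0,\frac{\sigma^2}{d}I_d)$ vectors. There are no edge attributes. The separability $\mathrm{sep}(\mu)$ is the maximum of $\sum_v\|\mu_v(G)-\mu_v(G')\|_2$ over graphs that differ in one edge. We write $h_{\rm pert}(G)$ for the real output of the network. Given a threshold $\gamma$, the network predicts $+1$ exactly when $h_{\rm pert}(G)\ge\gamma$.

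**Definition 2.** *A network is $(\Lambda,\nu,\kappa)$-smooth if the following hold on $\Delta$-regular graphs, with moments taken over the noise.*

- *The graph parameter $\bar h(G):=\mathbb E\,h_{\rm pert}(G)$ is $\Lambda$-Lipschitz.*
- *$\mathrm{var}(h_{\rm pert}(G))\ge\nu^2>0$.*
- *$\mathbb E\big(h_{\rm pert}(G)-\bar h(G)\big)^4\le\kappa\,\mathrm{var}(h_{\rm pert}(G))^2$.*

These are the three properties through which [IP] uses smoothness. For fixed $d$ and bounded $\sigma$, it derives from its conditions that

$$\Lambda\lesssim L_{\max}(1+\mathrm{sep}(\mu)),\qquad \nu\gtrsim L_{\min}\sigma\sqrt n,\qquad \kappa=O(1) \tag{3}$$

(see its Proposition 4 and equations (13), (68) and (119)). Our proofs use only Definition 2. We use (3) only to translate the results.

## 4 MAIN RESULT

**Theorem 1.** *Fix $\Delta\ge3$ and let $G$ be a uniformly random $\Delta$-regular graph on $n$ nodes, with $n$ large.*

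*(a) Every 1-Lipschitz graph parameter $\varphi$ satisfies*
$$\mathrm{var}(\varphi(G))\le \frac{Cn}{\log n\,\log\log n}.$$

*(b) There is a 1-Lipschitz graph parameter $\psi$, defined on all graphs with $n$ nodes, such that $|\psi|\le Cs_n$ and $\mathbb E|\psi(G)-\gamma|\ge cs_n$ for every real $\gamma$. In particular, (a) is sharp up to the constant.*

Let us explain informally where the two logarithms come from. Almost all neighborhoods of radius $c\log n$ are the same tree. An invariant function must therefore draw its variance from patterns with at least $c\log n$ edges, which costs a factor $\log n$.

The relevant patterns consist mostly of long unbranched paths. Consequently, after slight smoothing, the effect of rewiring one edge is close to a sum of about $\log\log n$ conditionally independent, identically distributed terms. The Lipschitz condition keeps this sum bounded, which forces its variance down to $O(1/\log\log n)$.

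The example in (b) counts cycles whose length is chosen so that a typical edge lies on about $\log\log n$ of them. The proofs are in Appendices A–C, and the consequences below are proved in Appendix D.

### 4.1 The Largest Discrepancy

**Theorem 2.** *In the setting of Theorem 1, every classifier with $\mathbb P(f=1)=p\in(0,1)$ satisfies*
$$\mathrm{disc}(f)\le \frac{Cs_n}{\sqrt{p(1-p)}}.$$
*Some classifier with $p=\frac12+o(1)$ has $\mathrm{disc}(f)\ge cs_n$.*

Thus no balanced classifier reaches the discrepancy $\sqrt n$ that appears in (1).

### 4.2 An Uncertainty Principle for All Balanced Classifiers

**Theorem 3.** *Consider the setting of Theorem 1.*

*(a) Let both classes of $f$ have probability at least $p$. Every $(\Lambda,\nu,\kappa)$-smooth network, with any threshold, has error probability at least*
$$\frac1{16\kappa}\Big(p-\frac{C\kappa\Lambda^2s_n^2}{\nu^2}\Big).$$

*(b) There is $p_0=p_0(\Delta)>0$ with the following property. Let $\delta\in(0,1)$, $\sigma>0$ and $\theta=C_\delta\,\sigma\sqrt{\log n\log\log n}$, where $C_\delta$ is a suitable constant depending on $\delta$ and $\Delta$. There are a classifier with both classes of probability at least $p_0$, and scalar attributes with $\mathrm{sep}(\mu)\le\theta$, for which the network $\sum_v\mathbf x_v$ has error probability at most $\delta$. This network is $(\theta,\sigma\sqrt n,3)$-smooth and has $L_{\min}=L_{\max}=1$.*

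**Remark 1.** Consider a network that obeys (3) and approximates some balanced classifier with sufficiently small constant error. Part (a) gives

$$1+\mathrm{sep}(\mu)\ \gtrsim\ \frac{L_{\min}}{L_{\max}}\,\sigma\sqrt{\log n\,\log\log n}. \tag{4}$$

Unlike (1), this bound does not involve the classifier and does not require error $O(1/n)$. In the main regime of [IP], where $\sigma$ and $L_{\min}/L_{\max}$ are of constant order and $\mathrm{sep}(\mu)=O(1)$, it excludes every balanced classifier. Part (b) shows that the order of (4) cannot be raised.

**Remark 2.** The attributes in (b) are computed from the whole graph, as the model permits. We make no claim that this computation is efficient. All results are asymptotic, and the constants are not optimized.

## 5 APPLICATIONS OF THE DERIVED BOUND

Max-cut, minimum bisection, the independence number and the domination number are all 1-Lipschitz. By Theorem 1, each has variance $O(n/(\log n\log\log n))$ at every fixed degree $\Delta\ge3$.

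For several parameters, including max-cut, [IP] obtains estimation errors of order $\sqrt n$ on chosen families of graphs. The next result identifies the strongest bound of this kind that can hold on average over regular graphs.

**Proposition 1.** *In the setting of Theorem 1, every 1-Lipschitz parameter is estimated by a constant with mean absolute error at most $Cs_n$. Conversely, let a network be $(\Lambda,\nu,\kappa)$-smooth with $\Lambda s_n\le c\nu/\sqrt\kappa$. Then every monotone $\zeta:\mathbb R\to\mathbb R$ satisfies*
$$\mathbb E\,|\zeta(h_{\rm pert}(G))-\psi(G)|\ge cs_n/\kappa,$$
*where $\psi$ is the parameter of Theorem 1(b).*

## 6 CONCLUSION

On random regular graphs of fixed degree at least three, the scale $s_n$ governs both the largest fluctuations of Lipschitz parameters and the largest discrepancy of balanced classifiers. The obstruction of [IP] therefore extends to all balanced classifiers on this distribution, with a factor of order exactly $\sqrt{\log n\log\log n}$ to spare. We leave growing degrees open.

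## REFERENCES

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

N. Alon, R. Boppana, and J. Spencer. An asymptotic isoperimetric inequality. *GAFA*, 1998.

Anonymous [IP]. On the effect of input perturbations for graph neural networks. Manuscript under double-blind review.

P. M. Aronow and P. Lopatto. Maximum cut and maximum bisection in random regular graphs. arXiv:2609.19057, 2026.

R. Bauerschmidt, J. Huang, and H.-T. Yau. Local Kesten–McKay law for random regular graphs. *Comm. Math. Phys.*, 2019.

I. Benjamini, G. Kalai, and O. Schramm. First passage percolation has sublinear distance variance. *Ann. Probab.*, 2003.

B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1980.

J. Bourgain and G. Kalai. Influences of variables and threshold intervals under group symmetries. *GAFA*, 1997.

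S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

P. Diaconis and S. Holmes. Random walks on trees and matchings. *Electron. J. Probab.*, 2002.

P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.

J. Ding, A. Sly, and N. Sun. Maximum independent sets on random regular graphs. *Acta Math.*, 2016.

Y. Filmus and N. Lindzey. Harmonic polynomials on perfect matchings. *FPSAC*, 2022.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

V. Harangi. RSB bounds on the maximum cut. arXiv:2506.21296, 2025.

S. Janson. Random graphs with given vertex degrees and switchings. *Random Structures Algorithms*, 2020.

S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

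B. D. McKay, N. C. Wormald, and B. Wysocka. Short cycles in random regular graphs. *Electron. J. Combin.*, 2004.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

B. E. Sagan. *The Symmetric Group*. Springer, 2001.

R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.

C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

N. C. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A THE CONFIGURATION MODEL

Put $\ell=\log n$ and $N=\Delta n$, and give each node $\Delta$ half-edges. In Appendices A–C, $G$ is a uniform perfect matching of the $N$ half-edges, viewed as a multigraph. It is simple with probability at least $c$, and conditionally on this event it is a uniform regular graph (Bollobás, 1980).

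A partial matching $S$ with $j$ edges satisfies

$$\mathbb P(S\subseteq G)=\frac1{(N-1)(N-3)\cdots(N-2j+1)}\le(2e/N)^j. \tag{5}$$

Indeed, the geometric mean of the factors is smallest for $j=N/2$, and $(N-1)!!\ge(N/2)!$.

The symmetric group $\mathcal S_N$ acts on matchings. A transposition $(ab)$ exchanges the partners of $a$ and $b$. Write
$$D_{ab}F(G)=F(G)-F((ab)G).$$
We call $F$ *stable* if $|D_{ab}F|\le1$ everywhere for all $a,b$. Let $\mathcal W\subset\mathcal S_N$ be the subgroup that preserves the partition of half-edges into nodes. We call $F$ *invariant* if it is fixed by $\mathcal W$. Equivalently, $F$ depends only on the isomorphism type of the multigraph.

### A.1 Conditioning

Janson (2020) proves more general transfer results in the spirit of the next lemma.

**Lemma 1.** *If $F$ is stable, then $|\mathbb E[F\mid G\text{ simple}]-\mathbb EF|\le C$.*

*Proof.* Assume $\mathbb EF=0$. Call a loop or a pair of parallel edges a defect. Expanding $\prod_S(1-\mathbb 1\{S\subseteq G\})$ over all possible defects $S$ gives
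$$\mathbb 1\{G\text{ simple}\}=\sum_Uc_U\mathbb 1\{U\subseteq G\}.$$
Here $U$ ranges over partial matchings that are unions of defects, and $|c_U|\le2^{\Delta|U|}$.

Inserting the edges of $U$ by one transposition each turns a uniform matching into a uniform matching containing $U$. Hence $|\mathbb E[F\mid U\subseteq G]|\le|U|$. Apply (5) and group the edges of $U$ by their end nodes:
$$|\mathbb E[F\,\mathbb 1\{G\text{ simple}\}]|\le\sum_U(C/N)^{|U|}\le(1+C/n)^n(1+C/n^2)^{n^2}\le C.\qquad\square$$

**Lemma 2.** *Let the partial matching $T$ be a forest on $t$ specified nodes, with isolated nodes allowed. Choose one node in each component and mark some of its half-edges, possibly none. Also mark $O(1)$ independent uniform half-edges. Conditioning on $T\subseteq G$ changes the law of the isomorphism type of the marked multigraph by $O(t^2/n)$ in total variation.*

*Proof.* Explore an unconditioned $G$ from the chosen nodes, following the shape of $T$. Except with probability $O(t^2/n)$, every step reaches a new node. In that case an element of $\mathcal W$, determined by the explored edges, carries those edges to $T$ and fixes the half-edges of the chosen nodes. The remaining matching and the random marks are still uniform. $\square$

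### A.2 Levels and Coefficients

Let $V_{\le k}$ be the span of the functions $\mathbb 1\{S\subseteq G\}$ with $|S|\le k$. Let $V_k$ be the orthogonal complement of $V_{\le k-1}$ in $V_{\le k}$, and let $F_k$ be the projection of $F$ onto $V_k$. These spaces are preserved by $\mathcal S_N$, so $F_k$ is invariant whenever $F$ is.

Define the self-adjoint operator $\mathcal L=\frac1N\sum_{a<b}D_{ab}$, which commutes with $\mathcal S_N$. For uniform distinct $a,b$,

$$\langle F,\mathcal LF'\rangle=\frac{N-1}4\,\mathbb E[D_{ab}F\cdot D_{ab}F']. \tag{6}$$

Let $\Omega_k$ be the set of partial matchings with $k$ edges, and give $\mathbb R^{\Omega_k}$ the Euclidean norm.

**Lemma 3.** *For each $k\ge1$ there is a linear isometry $J:V_k\to\mathbb R^{\Omega_k}$ that commutes with $\mathcal S_N$. For every $F$, the vector $\alpha=JF_k$ satisfies:*

*(i) $\sum_b\alpha(S\cup\{ab\})=0$ for every $S\in\Omega_{k-1}$ and every half-edge $a$ not covered by $S$, where $b$ ranges over the other uncovered half-edges;*

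*(ii) $\alpha(S)^2\le\|F\|_\infty^2\,(100k^2/N)^k$ for every $S\in\Omega_k$.*

*Moreover, the eigenvalues of $\mathcal L$ on $V_k$ lie in $[k,4k]$.*

*Proof.* For $u\in V_k$ put $J_0u(S)=\mathbb E[u\mid S\subseteq G]$. This map commutes with $\mathcal S_N$. Because $u\perp V_{\le k-1}$, it is injective and its range satisfies (i). The isometry $J=J_0(J_0^*J_0)^{-1/2}$ has the same range and also commutes with $\mathcal S_N$.

We use the following observation twice. Let $Q$ be a set of half-edges. A function fixed by all permutations of the complement of $Q$ depends only on the set $G[Q]$ of edges inside $Q$. By inclusion–exclusion, it lies in $V_{\le |Q|/2}$.

For (ii), let $Q$ be the set of $2k$ half-edges of $S$, and let $\chi=J^*\delta_S\in V_k$. Then $\|\chi\|_2\le1$ and $\alpha(S)=\langle F,\chi\rangle$. By the observation, $\chi$ depends only on $G[Q]$.

For a partial matching $U$ inside $Q$, the quantity $\mathbb E[\chi\mathbb 1\{U\subseteq G\}]$ vanishes if $|U|<k$. If $|U|=k$, its absolute value is at most $(2e/N)^{k/2}$, by (5) and Cauchy–Schwarz. Inclusion–exclusion gives
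$$\|\chi\|_1=\sum_U\big|\mathbb E[\chi\mathbb 1\{G[Q]=U\}]\big|\le2^k(2k-1)!!\,(2e/N)^{k/2}\le(100k^2/N)^{k/2},$$
which proves (ii).

At most $2kN$ transpositions move a given element of $\Omega_k$. Therefore $\sum_\tau\langle\alpha,(1-\tau)\alpha\rangle\le4kN\|\alpha\|^2$, and the eigenvalues are at most $4k$.

For the lower bound, take an irreducible submodule of $V_k$, with Young diagram $\pi$ and first row $\pi_1$. The sum of all transpositions acts on it by the scalar $\sum_{(i,j)\in\pi}(j-i)$ (Diaconis & Shahshahani, 1981). This scalar is at most $N(\pi_1-1)/2$, so $\mathcal L$ acts by a scalar that is at least $(N-\pi_1)/2$. By Young's rule (Sagan, 2001), the submodule contains a nonzero vector fixed by the symmetric group on some $\pi_1$ points. The observation then gives $k\le(N-\pi_1)/2$. $\square$

## B PROOF OF THEOREM 1(a)

### B.1 A More General Result

**Theorem 4.** *In the configuration model, every stable invariant function $F$ satisfies $\mathrm{var}(F)\le Cs_n^2$.*

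To deduce Theorem 1(a), extend $\varphi$ to multigraphs by $\min_{G'}\{\varphi(G')+\mathrm{dist}(G,G')\}$, where $G'$ ranges over simple regular graphs. One quarter of this extension is stable and invariant. Conditioning on simplicity multiplies its variance by at most $C$.

For the rest of this appendix, $F$ is stable and invariant, with $\mathbb EF=0$. Any two matchings are at most $N/2$ transpositions apart, so $\|F\|_\infty\le N$. By (6) and Lemma 3,

$$\sum_kk\|F_k\|^2\le N/4. \tag{7}$$

### B.2 The Low Levels

**Lemma 4.** *For $K=\lfloor\ell/(4\log\Delta)\rfloor$, we have $\sum_{k\le K}\|F_k\|^2\le C\sqrt n$.*

*Proof.* Let $u=\sum_{1\le k\le K}F_k$ and $w=\mathcal L^{-1}u$. Then $w$ is an invariant element of $V_{\le K}$. Averaging over $\mathcal W$ expresses $w$ as a linear combination of counts of subgraphs with at most $K$ edges.

Each such count is a polynomial in the counts of connected subgraphs with at most $K$ edges. To see this, multiply the counts of the components and subtract the overlapping unions. These have fewer components, so induction applies.

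Explore $K$ steps outward from the edges at two uniform half-edges $a,b$. Except with probability $C\Delta^{2K}/n\le C/\sqrt n$, we find two disjoint trees. In that case $(ab)$ exchanges two isomorphic branches. It preserves all connected counts with at most $K$ edges, so $D_{ab}w=0$.

By (6), stability and Cauchy–Schwarz,
$$\|u\|^2=\langle F,\mathcal Lw\rangle\le\Big(\frac N4\cdot\frac C{\sqrt n}\Big)^{1/2}\langle w,\mathcal Lw\rangle^{1/2}\le Cn^{1/4}\|u\|.\qquad\square$$

### B.3 Smoothing and Mixed Differences

Define
$$g=e^{-\mathcal L/\ell^2}F,\qquad \varepsilon=\frac{\log\ell}{\ell}.$$
The operator $e^{-\mathcal L/\ell^2}$ is an average of permutations and commutes with $\mathcal S_N$. Hence $g$ is stable and invariant, and $\|g\|_\infty\le N$. Since $\|g_k\|\le e^{-k/\ell^2}\|F_k\|$, Lemma 4 and (7) give

$$\sum_k\|g_k\|^2\le \frac{Cn}\ell,\quad \sum_kk\|g_k\|^2\le Cn,\quad\sum_kk^2\|g_k\|^2\le Cn\ell^2,\quad\sum_{k>\ell^4}k\|g_k\|^2=o(1). \tag{8}$$

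Let $\alpha_k=Jg_k$. View $S\in\Omega_k$ as a multigraph on the nodes it touches, and let $\beta(S)$ be its number of nodes of degree at least three.

**Lemma 5.** $\sum_k\sum_{S\in\Omega_k}\alpha_k(S)^2\beta(S)\le Cn\varepsilon$.

*Proof.* Since $\beta(S)\le k$, (8) lets us restrict to $k\le\ell^4$. Let $\mathrm{lf}(S)$ be the number of nodes of degree one. Let $\mathrm{ex}(S)$ be the number of edges minus the number of nodes. Summing $\deg-2$ over the nodes gives
$$\beta(S)\le\mathrm{lf}(S)+2\,\mathrm{ex}(S).$$

*Nodes of degree one.* Fix $S'\in\Omega_{k-1}$ and an uncovered half-edge $a$. Let $I$ be the set of possible partners of $a$ at nodes touched by $S'$ or $a$, and let $O$ be the set of other possible partners. Then $|I|\le2k\Delta$ and $|O|\ge N/2$.

By invariance, $\alpha_k(S'\cup\{ab\})$ is constant over $b\in O$. Lemma 3(i) gives
$$\sum_{b\in O}\alpha_k(S'\cup\{ab\})^2=\frac1{|O|}\Big(\sum_{b\in I}\alpha_k(S'\cup\{ab\})\Big)^2\le\frac{4k}n\sum_{b\in I}\alpha_k(S'\cup\{ab\})^2.$$
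Summing over $(S',a)$ yields $\sum_S\alpha_k(S)^2\mathrm{lf}(S)\le(8k^2/n)\|g_k\|^2$.

*Excess.* At most $n^{k-j}(\Delta k)^{2k}$ elements of $\Omega_k$ have excess at least $j\ge0$. By Lemma 3(ii),
$$\sum_{S:\,\mathrm{ex}(S)\ge j}\alpha_k(S)^2\le N^2(100\Delta k^4)^kn^{-j}\le N^2\ell^{17k}n^{-j}.$$
For $j=\lceil4+17k\varepsilon\rceil$, this is $O(n^{-2})$. These terms contribute $o(1)$ in total to the sum in the lemma.

The sum is therefore at most $\sum_k(8k^2/n+10+34k\varepsilon)\|g_k\|^2+o(1)$. Now apply (8). $\square$

**Lemma 6.** *(a) For uniform distinct half-edges $a,b,a',b'$,*
$$\mathbb E(D_{ab}D_{a'b'}g)^2\le C\varepsilon.$$
*(b) Let $w_1,w_2,w_3$ be distinct half-edges at a uniform node. Let $b_1,b_2,b_3$ be uniform distinct half-edges among the rest. Then*
$$\mathbb E(D_{w_1b_1}D_{w_2b_2}D_{w_3b_3}g)^2\le C\varepsilon.$$

*Proof.* Let $\tau_1,\dots,\tau_j$ be disjoint transpositions. The operator $\prod_i(1-\tau_i)$ has norm at most $2^j$. It annihilates $\delta_S$ unless $S$ meets the support of every $\tau_i$. Since $J$ is an equivariant isometry,
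$$\Big\|\prod_i(1-\tau_i)g\Big\|^2\le4^j\sum_k\sum_S\alpha_k(S)^2\,\mathbb 1\{S\text{ meets every }\tau_i\}.$$

Fix $S\in\Omega_k$ and average over the transpositions. In (a), the event on the right has probability at most $Ck^2/n^2$. In (b), either $S$ covers all three $w_i$, or it covers some $b_i$ and also meets another transposition. So the probability is at most $\beta(S)/n+Ck^2/n^2$. Apply (8) and Lemma 5. $\square$

### B.4 Differences at the Leaves of a Tree

Let $M$ be the largest power of $\Delta-1$ that is at most $(\log\ell)/20$, so $M=\Theta(\log\ell)$. A *branch* is a complete rooted $(\Delta-1)$-ary tree with one free half-edge above its root and $M$ free half-edges below its last level. We call the latter its *leaves*.

Fix two branches $A,A'$ on disjoint sets of nodes, and let $T$ be their set of edges. Denote their root half-edges by $p,p'$. Denote their leaves by $a_1,\dots,a_M$ and $a_1',\dots,a_M'$, numbered according to an isomorphism $A\to A'$.

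All differences of $g$ below are bounded by absolute constants. We may therefore ignore events of probability $O(M^2/n)$, and total variation errors of that size. In particular, we take the random half-edges to be distinct and outside $A\cup A'$. The transpositions that appear together are then disjoint, so they commute.

We also use a counting fact. Suppose two finite sets have sizes in ratio $1+O(\eta)$, and a map between them is injective off an $O(\eta)$ fraction of its domain. Then it sends the uniform law to within $O(\eta)$ of the uniform law.

**Lemma 7.** *Condition on $T\subseteq G$. For distinct leaves $u,u'$ and independent uniform half-edges $b,b'$,*
$$\mathbb E(D_{pp'}D_{ub}D_{u'b'}g)^2\le C\varepsilon.$$

*Proof.* A transposition of half-edges not covered by $T$ preserves the conditional law. Applying the corresponding difference thus multiplies an $L^2$ norm by at most two. If $u,u'$ lie in different branches, we discard $D_{pp'}$ at this cost and apply Lemmas 2 and 6(a).

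Otherwise, assume $u,u'\in A$. Write $(u_1,b_1)=(p,p')$, $(u_2,b_2)=(u,b)$ and $(u_3,b_3)=(u',b')$, and put $P=\prod_iD_{u_ib_i}g$. Let $v$ be the node where the routes in $A$ between $u_1,u_2,u_3$ meet. Let $w_i$ be the half-edge at $v$ that points toward $u_i$, and let $I=\{i:w_i\ne u_i\}$.

For $i\in I$, take a fresh uniform half-edge $c_i$. For $I'\subseteq I$, set $\tau_{I'}=\prod_{i\in I'}(w_ic_i)$. Then

$$P(G)=\Big(\prod_{i\in I}D_{w_ic_i}\Big)P(G)-\sum_{\emptyset\ne I'\subseteq I}(-1)^{|I'|}P(\tau_{I'}G). \tag{9}$$

In the first term, discard the differences $D_{u_ib_i}$ with $i\in I$, at a cost of at most a factor eight. What remains is a third difference at $w_1,w_2,w_3$. Each partner half-edge is either uniform or equal to $p'$, which lies in another component of $T$. Lemmas 2 and 6(b) bound its mean square by $C\varepsilon$.

Now fix $I'\neq\emptyset$, and let $T'$ be $T$ without the edges at $w_i$ for $i\in I'$. The graph $\tau_{I'}G$ contains $T'$. It determines each $c_i$ with $i\in I'$, because $c_i$ is now matched to the former partner of $w_i$. Hence it also determines $G$. By the counting fact, it is within $O(M^2/n)$ of a uniform matching containing $T'$.

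Pick $i\in I'$ and $j\ne i$. The half-edges $u_i$, $u_j$ and $p'$ lie in three different components of $T'$. Discard the difference with the third index, and apply Lemmas 2 and 6(a). Every term of (9) thus has mean square at most $C\varepsilon$. $\square$

### B.5 A Bounded Sum of Independent Terms

**Lemma 8.** *For uniform distinct $a,b$, we have $\mathbb E(D_{ab}g)^2\le C/\log\ell$.*

*Proof.* **Step 1: attaching the leaves independently.** Consider the $N'$ half-edges that are neither covered by $T$ nor leaves. They include $p$ and $p'$. Let $H$ be a uniform perfect matching of them, and write $\bar x$ for the partner of $x$ in $H$. Let $\xi_1,\dots,\xi_M$ be independent and uniform among these half-edges.

Call $\xi$ *valid* if the edges $\xi_i\bar\xi_i$ are distinct and avoid $p,p'$. This fails with probability $O(M^2/n)$. For valid $\xi$, form $G(\xi)$ from $H\cup T$ by replacing each edge $\xi_i\bar\xi_i$ with the two edges $a_i\xi_i$ and $a_i'\bar\xi_i$. Set
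$$Y(\xi)=D_{pp'}g(G(\xi)),$$
and set $Y=0$ for invalid $\xi$. Then $|Y|\le1$.

The map $(H,\xi)\mapsto G(\xi)$ is injective on valid inputs. Also,
$$(N'-1)!!\,N'^M=(1+O(M^2/n))\,(N'+2M-1)!!.$$
By the counting fact and Lemma 2,

$$\mathbb E(D_{ab}g)^2=\mathbb EY^2+O(M^2/n). \tag{10}$$

**Step 2: symmetry.** Fix $H$. Automorphisms of a branch, applied to both branches simultaneously, act transitively on the indices $i$ and preserve $Y$. Hence $z(x):=\mathbb E[Y\mid H,\xi_i=x]$ does not depend on $i$.

The element of $\mathcal W$ that exchanges $A$ and $A'$ sends $G(\xi)$ to $(pp')G(\bar\xi)$. By invariance, $Y(\bar\xi)=-Y(\xi)$, and so $z(\bar x)=-z(x)$. Given $H$, the variables $z_i=z(\xi_i)$ are therefore independent, identically distributed, symmetric and bounded by one. Also, $\mathbb E[Y\mid H]=0$.

**Step 3: $Y$ is nearly additive.** Let $\partial_i$ denote the difference caused by replacing $\xi_i$ with an independent copy $\xi_i'$. On $G(\xi)$, this replacement acts as the product of the transpositions
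$$\tau_i=(a_i\,\bar\xi_i'),\qquad\tau_i'=(a_i'\,\xi_i).$$
Use the identity $1-\tau_i\tau_i'=(1-\tau_i)+\tau_i(1-\tau_i')$. For $i\ne j$, it expresses $\partial_i\partial_jY$ as a sum of four terms of the form
$$D_{pp'}D_{ub}D_{u'b'}g(G^*),\qquad u\in\{a_i,a_i'\},\quad u'\in\{a_j,a_j'\}.$$

In each term, $(G^*,b,b')$ determines $(H,\xi,\xi_i',\xi_j')$. Indeed, consider the index $i$.

- If $u=a_i$, then $b=\bar\xi_i'$ and $\tau_i$ has not been applied. In $G^*$, the partner of $a_i$ is $\xi_i$ and the partner of $b$ is $\xi_i'$.
- If $u=a_i'$, then $b=\xi_i$ and $\tau_i$ has been applied. In $G^*$, the partners of $a_i$ and $b$ are $\xi_i'$ and $\bar\xi_i'$, so we can undo $\tau_i$.

The same holds for $j$. By the counting fact, $(G^*,b,b')$ is within $O(M^2/n)$ of the law in Lemma 7. Thus $\mathbb E(\partial_i\partial_jY)^2\le C\varepsilon$.

Given $H$, take the orthogonal Hoeffding decomposition $Y=\sum_{I\subseteq[M]}Y_I$. We have $Y_\emptyset=0$ and $Y_{\{i\}}=z_i$, and $\mathbb E(\partial_i\partial_jY)^2=4\sum_{I\supseteq\{i,j\}}\mathbb EY_I^2$. Summing over pairs gives

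$$\mathbb E\Big(Y-\sum_iz_i\Big)^2\le CM^2\varepsilon\le\ell^{-0.9}. \tag{11}$$

**Step 4: the additive part is small.** Put $Z=\sum_i|z_i|$ and $t(H)=\mathbb P(Z>2\mid H)$. By symmetry of the signs, the bound $|Y|\le1$, and (11),
$$\mathbb E\,t(H)\le2^M\,\mathbb P\Big(\sum_iz_i>2\Big)\le2^M\ell^{-0.9}.$$
Call $H$ *good* if $t(H)\le e^{-6M}$. By Markov's inequality, $H$ fails to be good with probability at most $e^{7M}\ell^{-0.9}\le\ell^{-1/2}$.

Fix a good $H$. We use the standard stopping argument of Hoffmann-Jørgensen. When the partial sums of the $|z_i|$ first exceed two, they are at most three, and the later terms are independent of the past. By induction, $\mathbb P(Z>3j\mid H)\le e^{-6Mj}$. Therefore
$$\mathbb E[e^{M|z_1|}\mid H]^M=\mathbb E[e^{MZ}\mid H]\le\sum_{j\ge0}e^{3M(j+1)-6Mj}\le2e^{3M}.$$
Since $x^2/2\le e^x$ for $x\ge0$, it follows that
$$\mathbb E\Big[\Big(\sum_iz_i\Big)^2\,\Big|\,H\Big]=M\,\mathbb E[z_1^2\mid H]\le\frac{4e^3}M.$$

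For every other $H$, the left side is at most $\mathbb E[Y^2\mid H]\le1$. Orthogonality and (11) now give $\mathbb EY^2\le4e^3/M+\ell^{-1/2}+\ell^{-0.9}$. Combine this with (10). $\square$

### B.6 Final Step of the Proof

By (6) and Lemmas 3 and 8, $\sum_kk\|g_k\|^2\le Cn/\log\ell$. For $k\le\ell^2$, Lemma 3 gives $\|F_k\|\le e^4\|g_k\|$. Split the levels at $K$ and at $\ell^2$, and use Lemma 4 and (7) for the two outer ranges:
$$\mathrm{var}(F)\le C\sqrt n+\frac{e^8}K\sum_kk\|g_k\|^2+\frac N{4\ell^2}\le\frac{Cn}{\ell\log\ell}.$$
This proves Theorem 4. $\square$

## C PROOF OF THEOREM 1(b)

Put $q=\Delta-1$. Choose the integer $r$ so that, with $R=q^{r+1}$,
$$\lambda:=R^2/N\in[\log\ell,\ q^2\log\ell).$$
Let $m=2r+2=\Theta(\ell)$, and let $X(G)$ be the number of cycles of length $m$. Then $X\in V_{\le m}$. The *load* of an edge is the number of these cycles that contain it.

Take uniform distinct half-edges $a,b$, and now write $\bar a,\bar b$ for their partners in $G$. Put $D=D_{ab}$ and $G'=(ab)G$. The triple $(G',a,b)$ has the same law as $(G,a,b)$. The *switched edges* are the edges at $a$ and $b$ in $G$ and in $G'$. Their four loads, each taken in its own graph, have the same law as the load $Q$ of $a\bar a$ in $G$. The sum of these four loads bounds $|DX|$.

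### C.1 The Effect of One Switching

**Lemma 9.** *We have $\mathbb E(DX)^2=4\lambda+o(1)$ and $\mathbb E(DX)^4\le C\lambda^2$. For some $C_0=C_0(\Delta)$ and every $B\ge0$,*
$$\mathbb EQ^8\le\ell^{C_0},\qquad\mathbb P(Q>B)\le n^{-1/3}+\ell^{C_0}256^{-B}.$$

*Proof.* **Step 1: a crude moment bound.** Expose edges one at a time. Call an exposure a *collision* if it reaches a node already seen.

Explore all edges that have an end within distance $r$ of the ends of $a\bar a$. This takes at most $CR$ exposures, each of which is a collision with conditional probability at most $CR/N$. The number $\rho$ of collisions is the dimension of the cycle space of the explored graph. That graph contains every $m$-cycle through $a\bar a$, so $Q\le2^\rho$. Hence

$$\mathbb EQ^8\le\mathbb E\,256^\rho\le e^{C\lambda}\le\ell^{C_0}. \tag{12}$$

**Step 2: the typical configuration.** Call the nodes of $a,\bar a,b,\bar b$ *terminals*. A *ray* is a non-backtracking walk of $r+1$ steps from a terminal that does not start along that terminal's switched edge. The $R$ rays from a terminal are indexed by words in $[q]^{r+1}$.

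A *link* is a path with $2r+1$ edges between two terminals that avoids the switched edges. It is the union of two rays that share their last edge, which we call its *middle edge*. Let $\mathcal T$ be the event that:

1. the four terminals are distinct;
2. no $m$-cycle of $G$ or $G'$ contains two switched edges;
3. the middle edge of each link lies on no ray other than the two rays of that link.

We claim that $\mathbb P(\mathcal T^c)\le n^{-1/3}$. Condition 1 fails with probability $O(1/n)$. Assume that it holds, and regard the terminals as seen. Exposing a prescribed family of walks of total length $O(m)$ produces two or more collisions with probability $O(m^4/n^2)$. The number of collisions equals the cycle rank of the newly exposed edges after the terminals are identified.

A failure of condition 2 gives two disjoint paths between terminals, of total length $m-2$, and hence two collisions. There are $O(mq^m)=n^{1+o(1)}$ ways to prescribe these paths. So this failure has probability at most $n^{-1+o(1)}$.

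A failure of condition 3 gives three rays with at least two collisions. Indeed, if there were only one, the link would be the only cycle in their union. A non-backtracking walk that leaves this cycle cannot return to it. The third ray would thus follow the link from one end, and would be one of the link's own two rays. There are $O(R^3)$ triples of rays, so this failure has probability at most $n^{-1/2+o(1)}$. The claim follows.

On $\mathcal T$, each $m$-cycle through $a\bar a$ has a middle edge that lies on no other such cycle. These cycles are therefore linearly independent, and $Q\le\rho$. Together with (12), this proves the tail bound.

**Step 3: moments of $DX$.** Let $X_1,\dots,X_4$ count the links between the terminal pairs $(a,\bar a)$, $(b,\bar b)$, $(a,\bar b)$ and $(b,\bar a)$. Set them to zero if condition 1 fails. Each is at most the load of the corresponding switched edge, and on $\mathcal T$,
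$$DX=X_1+X_2-X_3-X_4.$$
By (12) and Cauchy–Schwarz, $\mathcal T^c$ contributes $o(1)$ to all moments of order at most four of $DX$ and of the $X_i$.

A joint factorial moment of total order $j\le4$ counts ordered tuples of $j$ distinct links of prescribed types. There are $R^{2j}$ choices of words for their rays. Fix one choice and expose the first $r$ steps of each ray.

For these rays to form distinct links on $\mathcal T$, their $2j$ final half-edges must be distinct, unexposed, and matched in the prescribed pairs. This has probability at most $(N-Cm)^{-j}$.

Conversely, the $2j$ rays are distinct for all but an $O(1/R)$ fraction of the choices. For such a choice there is no collision, except with probability $O(m^2/n)$. The final half-edges are then distinct and unexposed. They are matched as prescribed with probability at least $N^{-j}$, and this produces $j$ distinct links.

Each joint factorial moment is thus $\lambda^j+o(1)$, as for four independent Poisson variables of mean $\lambda$. It follows that $\mathbb E(DX)^2=4\lambda+o(1)$ and $\mathbb E(DX)^4=48\lambda^2+4\lambda+o(1)$. $\square$

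### C.2 A Lipschitz Version of the Cycle Count

Let $B=\lceil C_1\log\ell\rceil$, and call an edge *heavy* if its load exceeds $B$. Let $\mathcal B$ be the event that some switched edge lies, in its own graph, on an $m$-cycle that contains a heavy edge.

In any graph, the number of edges on such cycles is at most $m$ times the total load of the heavy edges. For a large enough $C_1=C_1(\Delta)$, Lemma 9 and Cauchy–Schwarz give

$$\mathbb P(\mathcal B)\le4m\,\mathbb E[Q\,\mathbb 1\{Q>B\}]\le1/\ell. \tag{13}$$

For an arbitrary multigraph, define
$$\varphi(G)=\min_{Z\subseteq E(G)}\Big\{|Z|+\frac{X(G-Z)}B\Big\}.$$
Adding an edge increases $\varphi$ by an amount in $[0,1]$. Thus $\varphi$ is a 1-Lipschitz graph parameter. We claim that

$$D\varphi=DX/B\quad\text{outside }\mathcal B. \tag{14}$$

To see this, write
$$X-B\varphi=\max_Z\big\{\#\{m\text{-cycles meeting }Z\}-B|Z|\big\}.$$
Removing a non-heavy edge from $Z$ cannot decrease this objective. So some maximizer $Z$ for $G$ contains only heavy edges. Outside $\mathcal B$, neither $Z$ nor any $m$-cycle meeting $Z$ contains a switched edge. They all survive in $G'$, and hence $(X-B\varphi)(G')\ge(X-B\varphi)(G)$. The reverse inequality follows by symmetry, which proves (14).

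### C.3 Final Step of the Proof

Let $\psi$ be $\varphi-\mathbb E\varphi$ clipped to the interval $[-C_2s_n,C_2s_n]$. It is again a 1-Lipschitz graph parameter. Let $\mathcal O$ be the event that clipping occurs at $G$ or at $G'$. Theorem 4, applied to $\varphi/4$, gives $\mathbb P(\mathcal O)\le C/C_2^2$.

Clipping is monotone, so (14) shows that $D\psi\cdot DX\ge0$ outside $\mathcal B$. Outside $\mathcal B\cup\mathcal O$, this product equals $(DX)^2/B$. We always have $|D\psi|\le4$. By Lemma 9, (13) and Cauchy–Schwarz,
$$\mathbb E[D\psi\cdot DX]\ge\frac{4\lambda-o(1)-C\lambda\,\mathbb P(\mathcal B\cup\mathcal O)^{1/2}}B-C\sqrt{\lambda/\ell}\ \ge\ c,$$
provided $C_2=C_2(\Delta)$ is large enough.

By (6), $\langle\psi,\mathcal LX\rangle\ge cn$. The function $\mathcal LX$ has mean zero. Since $X\in V_{\le m}$, Lemmas 3 and 9 give
$$\|\mathcal LX\|^2\le4m\langle X,\mathcal LX\rangle\le Cmn\lambda.$$
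Consequently,
$$\mathrm{var}(\psi)\ge\frac{\langle\psi,\mathcal LX\rangle^2}{\|\mathcal LX\|^2}\ge\frac{cn}{m\lambda}\ge cs_n^2.$$

For $|\gamma|\le C_2s_n$, we obtain $\mathbb E|\psi-\gamma|\ge\mathrm{var}(\psi)/(2C_2s_n)\ge cs_n$. Moving $\gamma$ beyond this interval only increases the left side. Finally, $|\psi-\gamma|/4$ is stable. By Lemma 1, conditioning on simplicity changes $\mathbb E|\psi-\gamma|$ by at most $C$. This proves Theorem 1(b). $\square$

## D PROOFS OF THE CONSEQUENCES

In this appendix, $G$ is again a uniform simple regular graph.

### D.1 Proof of Theorem 2

For a 1-Lipschitz parameter $\varphi$,
$$\mathbb E[\varphi\mid f=1]-\mathbb E[\varphi\mid f=-1]=\frac{\mathrm{cov}(\varphi,\mathbb 1\{f=1\})}{p(1-p)}\le\sqrt{\frac{\mathrm{var}(\varphi)}{p(1-p)}}.$$
The upper bound follows from (2) and Theorem 1(a).

For the lower bound, let $\gamma_0$ be a median of $\psi$. Set $f=1$ where $\psi>\gamma_0$ and $f=-1$ where $\psi<\gamma_0$. Each isomorphism class has probability at most $Cn!\,(\Delta!)^n/(N-1)!!=o(1)$. We can therefore label the classes with $\psi=\gamma_0$ so that $p=\frac12+o(1)$. By (2),
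$$\mathrm{disc}(f)\ge\mathbb E[\psi-\gamma_0\mid f=1]+\mathbb E[\gamma_0-\psi\mid f=-1]\ge\mathbb E|\psi-\gamma_0|\ge cs_n.\qquad\square$$

### D.2 Proof of Theorem 3

*(a)* Fix $G$, and let $Z$ be $h_{\rm pert}(G)$ standardized to mean zero and variance one. Hölder's inequality gives $\mathbb E|Z|\ge\kappa^{-1/2}$. With $t=1/(4\sqrt\kappa)$,
$$2t\le\mathbb E\max(Z,0)\le t+\mathbb P(Z\ge t)^{1/2}.$$
Thus $\mathbb P(Z\ge t)\ge1/(16\kappa)$, and the same holds for $-Z$.

Let $h_0=\mathbb E\bar h(G)$. By Theorem 1(a) and Chebyshev's inequality, $|\bar h(G)-h_0|<t\nu$ outside a set of graphs of probability at most $C\kappa\Lambda^2s_n^2/\nu^2$. Every graph outside this set satisfies

$$\mathbb P(h_{\rm pert}(G)>h_0\mid G)\ge\frac1{16\kappa},\qquad\mathbb P(h_{\rm pert}(G)<h_0\mid G)\ge\frac1{16\kappa}. \tag{15}$$

If the threshold is at most $h_0$, apply the first inequality to the negative class. Otherwise, apply the second to the positive class.

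*(b)* The two bounds in Theorem 1(b) imply $\mathbb P(|\psi-\gamma_0|\ge cs_n)\ge c$. Since $\gamma_0$ is a median, there are $p_0=p_0(\Delta)>0$ and $\gamma_1,\gamma_2$ such that

$$\gamma_2-\gamma_1\ge cs_n,\qquad\mathbb P(\psi\le\gamma_1)\ge p_0,\qquad\mathbb P(\psi\ge\gamma_2)\ge p_0. \tag{16}$$

Divide $(\gamma_1,\gamma_2)$ into $\lceil2/\delta\rceil$ disjoint intervals of equal length. One of them contains $\psi(G)$ with probability at most $\delta/2$. Let $\gamma$ be its midpoint, and set $f=1$ exactly when $\psi\ge\gamma$. Both classes have probability at least $p_0$.

Give every node the attribute $\mu_v(G)=\theta\psi(G)/n$. Then $\mathrm{sep}(\mu)\le\theta$. Given $G$, the output $\sum_v\mathbf x_v$ has law $\mathcal N(\theta\psi(G),\sigma^2n)$, so the network is $(\theta,\sigma\sqrt n,3)$-smooth.

Use the threshold $\theta\gamma$. When $\psi(G)$ lies outside the chosen interval, the mean output differs from the threshold by at least $c\delta\theta s_n=c\delta C_\delta\,\sigma\sqrt n$. For large $C_\delta$, the noise crosses this gap with probability at most $\delta/2$. $\square$

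### D.3 Proof of Proposition 1

The first statement follows from Theorem 1(a), using the constant $\mathbb E\varphi$.

For the second, choose $c$ so that (15) fails on a set of probability at most $p_0/2$. Suppose $\zeta(h_0)\ge(\gamma_1+\gamma_2)/2$. By monotonicity, $\zeta\ge(\gamma_1+\gamma_2)/2$ on one of the two half-lines that start at $h_0$.

By (16), the graphs that satisfy both (15) and $\psi\le\gamma_1$ have probability at least $p_0/2$. On each of them, the error is at least $(\gamma_2-\gamma_1)/2$ with probability at least $1/(16\kappa)$. The mean error is therefore at least $cs_n/\kappa$. If $\zeta(h_0)<(\gamma_1+\gamma_2)/2$, the same argument applies to the graphs with $\psi\ge\gamma_2$. $\square$
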